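# The Price of Unknown Data in Smooth Strongly Convex Federated Learning: An h-Index Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—Unmanned Aerial Vehicles (UAVs) that train a model by visiting $M$ Points of Interest (PoIs) should favor the PoIs that matter most, but they do not know which these are. We determine the cost of this ignorance up to logarithmic factors. We assume smooth convex losses with unknown smoothness constants, a known quadratic regularizer, exact loss and gradient queries, and unrestricted dimension. For relative accuracy $\epsilon\le(4M)^{-9}$, the optimal number of queries is that of a scheduler that knows the constants, plus $Mh$. Here $h$ is the h-index of the visit counts prescribed by square-root importance sampling. The upper bound is attained with no smoothness information. For average condition number $\kappa$ and $\lambda=\ln(2/\epsilon)$, the worst-case cost is
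$$\tilde\Theta\big(M\lambda+\sqrt{M\kappa}\,\lambda+M\kappa^{1/3}\lambda^{2/3}\big).$$
The last term is new, and it can exceed the classical optimal finite-sum rate by a factor of about $M^{1/3}$. We also prove a cube-root lower bound on the flight distance of one UAV on every layout of PoIs, and match it up to logarithms in an explicit parameter range.

**Index Terms**—Federated Learning, Unmanned Aerial Vehicles, Importance Sampling, Oracle Complexity

## I. INTRODUCTION

In the data-driven Federated Learning (FL) paradigm of [1], the trainers own no data. UAVs fly to PoIs, evaluate the model there, and decide where to go next. The framework OFL-UD² of [1] treats this decision as a bandit problem and bounds the regret in a surrogate reward. It leaves open how many additional visits are needed to reach a given accuracy *because* the data are unknown.

Consider smooth strongly convex training. The optimal known schedules visit a PoI more often when its loss has a larger smoothness constant [3]–[6], and they take these constants as input. One might hope to estimate the constants during training at a logarithmic overhead, as a line search does for a single function.

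Two obstacles arise. First, a PoI can look irrelevant until the model enters the region where its loss is curved, so exploration cannot be completed in advance. Second, variance reduction needs smoothness inequalities at every PoI, including those that were not sampled and could not be checked.

We show that the first obstacle has a polynomial price and that the second can be overcome. Under the assumptions of Section III, the contributions are as follows.

- We prove that an uninformed scheduler needs $\Omega(Mh)$ queries, where $h\ge16$ is an explicit index of the smoothness profile. This holds for randomized algorithms in high dimension, even when the profile is known up to a permutation.
- We give an algorithm that needs no smoothness information and, for $\epsilon\le(4M)^{-9}$, is optimal up to logarithms on *every* profile.
- We deduce the minimax cost of finite-sum optimization with unknown component smoothness. For $\kappa=M$ and $\epsilon=(4M)^{-9}$, it is $\tilde\Theta(M^{4/3})$, against $\tilde\Theta(M)$ with known smoothness.
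- We show that on every layout, one UAV must fly a distance of order $\kappa^{1/3}\lambda^{2/3}$ complete tours in the worst case, once this number exceeds a constant.

## II. RELATED WORKS

Earlier work falls into two groups.

**Scheduling with known importance:** Smoothness-based sampling gives $O((M+\kappa)\lambda)$ queries without acceleration [2] and $O((M+\sqrt{M\kappa})\lambda)$ with it [3], [4]. Square-root sampling refines this to a sum over the individual constants [5], [6]. Woodworth and Srebro [7] prove randomized lower bounds for equally smooth components. Token algorithms [8] consider a model that moves through a network. These results do not quantify the cost of not knowing the constants.

**Learning the importance online:** Schmidt et al. [9] estimate the constants by line searches. Bandit methods learn a sampling distribution, with regret measured in the variance of the gradient estimate [10], [11]. Adaptive accelerated methods handle an unknown smoothness bound common to all components [12]. Budgeted collection from heterogeneous sources is studied statistically in [13]. To our knowledge, no earlier lower bound separates known from unknown component smoothness, and the best earlier accelerated guarantee in terms of $\kappa$ alone was the full-gradient rate $O(M\sqrt\kappa\,\lambda)$.

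We borrow several tools. The lower bound uses Nesterov's chain [14], with the flat links and random rotation of [7]. The outer loop is an accelerated proximal method [15], [16], with a Bregman slack as in [17]. The surrogate losses are those of the augmented Lagrangian method [18]. The inner iteration is sampled negative momentum [19] with square-root sampling, as in [6]. What is new is the hiding of the smoothness constants, the inner solver that either certifies progress or exposes a wrong estimate, and the resulting law.

## III. SYSTEM MODEL AND PROBLEM STATEMENT

### A. System Overview

There are $M\ge2$ PoIs, and PoI $m$ has a loss $f_m:\mathbb R^d\to\mathbb R$ that includes its aggregation weight. For a known $\nu>0$, the global loss is
$$F(w)=f(w)+\frac\nu2\|w\|^2,\qquad f=\sum_{m=1}^M f_m .$$
Its minimizer is $w^*$ and its minimum is $F^*$.

**Assumption 1.** *(Smooth convex losses).* Each $f_m$ is convex and has an $\ell_m$-Lipschitz gradient. We enlarge the constants if necessary so that $\ell_m\ge\nu/M$.

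**Assumption 2.** *(Oracle access).* A query $(m,w)$ returns $f_m(w)$ and $\nabla f_m(w)$ exactly. The scheduler has no other access to the losses.

We call $\ell=(\ell_1,\dots,\ell_M)$ the *profile* and put $\kappa=\sum_m\ell_m/\nu$. When $f$ is written as an average, $\kappa$ is the usual ratio of mean smoothness to strong convexity.

The PoIs lie in a known metric space. In the energy model of [1], hovering energy is proportional to the number of stops and flight energy to the distance flown. We therefore consider two costs: the number of queries, and the length of the walk through the queried PoIs.

### B. Problem Formulation

Fix $\epsilon\le1/100$ and let $\lambda=\ln(2/\epsilon)$. The scheduling problem is

**P1:** minimize the worst-case expected cost, subject to returning $\hat w$ with
$$F(\hat w)-F^*\le\epsilon\,(F(0)-F^*)\tag{1}$$
with probability at least $7/8$.

An algorithm may be randomized and adaptive, may query any point, and has unlimited memory. It must work in every dimension, with an expected number of queries bounded independently of the dimension. It is *informed* if it is given $\ell$.

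**Definition 1.** *(Demand and index).* The demand of PoI $m$ is $t_m=\lambda\sqrt{\ell_m/\nu}$. The index $h$ is the largest integer such that at least $h$ PoIs have demand at least $h$.

TABLE I: Main notation

| Symbol | Meaning |
|---|---|
| $\ell_m,\ t_m,\ h$ | smoothness, demand and index |
| $T=\lambda\sqrt\kappa$ | order of the number of full-gradient accelerated steps |
| $W,\ D$ | length of a shortest closed tour of all PoIs; diameter |
| $\Lambda=\ln(4M\kappa)$ | $\tilde O$ and $\tilde\Theta$ hide only powers of $\Lambda$ |

Since $\sum_m t_m^2=T^2$, we have
$$\sum_m t_m\le\sqrt M\,T,\qquad h\le T^{2/3}.\tag{2}$$

## IV. LOWER BOUNDS AND ANALYSIS

All implied constants are absolute. The theorems are proved in the appendix.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix a profile $\ell$.*

*(a) If $\epsilon\le(4M)^{-9}$, every algorithm for P1, even an informed one, needs $\Omega\big(\sum_m t_m+M\lambda/\ln(4M)\big)$ expected queries on some instance with profile $\ell$.*

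*(b) If $h\ge16$, every algorithm that solves P1 for all permutations of $\ell$ needs $\Omega(Mh)$ expected queries on some such instance. The same bound holds for the number of dataset loads if the fleet may hold $M/4$ datasets at a time and query them for free.*

**Theorem 2.** *Let $\kappa\ge2$ and $T\ge23$. On every layout, a single UAV that solves P1 for all profiles with $\sum_m\ell_m\le\kappa\nu$ must fly an expected distance of at least $WT^{2/3}/1024$ on some such instance.*

The exponent has a simple explanation. Divide the available curvature among the $n$ links of a chain, and give each link to a random PoI. A link stays invisible until the preceding one has been found, so each link costs a search through a constant fraction of the PoIs. Each link has strength about $\kappa/n$, so the first $\lambda\sqrt{\kappa/n}$ links affect the solution at accuracy $\epsilon$. Equating this number with $n$ gives $n\approx T^{2/3}$.

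## V. ALGORITHM DESIGN

The algorithm treats every PoI as if its demand were at least some number $H$. It divides training into $H$ verifiable steps, so that a wrong smoothness estimate wastes only one step. If more than $H$ estimates prove wrong, it doubles $H$.

### A. Problem Transformation

Fix $\theta\in(0,1/2]$ and put $\gamma=\nu/(2\theta^2)\ge2\nu$. The outer state is a pair $(x,z)$. Define
$$y=(1-\theta)x+\theta z,\qquad \omega(w)=\frac\nu2\|w\|^2+\frac{\gamma-\nu}2\|w-y\|^2 .$$
A step requires a solution of the following problem.

**P2:** find a point $x^+$ and an affine function $c\le f$ such that
$$f(x^+)-c(x^+)+\frac{\|\nabla c+\nabla\omega(x^+)\|^2}{2\gamma}\le\frac\gamma4\|x^+-y\|^2+\frac{f(x)-c(x)}2 .\tag{3}$$

The next state is $(x^+,z^+)$, where $z^+=(1-\theta)z-\theta\nabla c/\nu$. Condition (3) involves no smoothness constant and can be checked from oracle answers.

### B. PoI Selection Strategy

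We keep estimates $e_m\ge\gamma$ of the constants $\ell_m$. Let $a_m=\nabla f_m(x)$ and $\rho_m=8e_m$, and define the surrogate
$$\hat f_m(v)=\min_s\Big\{f_m(s)+\langle a_m,v-s\rangle+\frac{\rho_m}2\|v-s\|^2\Big\}.$$
This is a linear function plus a Moreau envelope. Hence it is convex and $\rho_m$-smooth *even when $e_m$ is wrong*.

A **probe** of PoI $m$ at $v$ approximates $\nabla\hat f_m(v)$. Starting from $g^0=a_m$, it computes
$$s^j=v-\frac{g^j-a_m}{\rho_m},\qquad g^{j+1}=\nabla f_m(s^j),\qquad j=0,\dots,J .$$
For all ordered pairs $s,s'$ among $x,s^0,\dots,s^J$, it then checks
$$\|\nabla f_m(s)-\nabla f_m(s')\|^2\le2e_m\big[f_m(s)-f_m(s')-\langle\nabla f_m(s'),s-s'\rangle\big].\tag{4}$$
If a check fails, the probe raises an **alarm**. Every convex $e_m$-smooth function satisfies (4) [14, Theorem 2.1.5], so an alarm proves that $\ell_m>e_m$. Otherwise the probe returns the tangent plane $c_m$ of $f_m$ at $s^J$. We write $G_m(v)=g^{J+1}$ for its slope.

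Set
$$r_m=\sqrt{\rho_m/\gamma},\qquad R=\sum_m r_m,\qquad p_m=\frac{r_m}R,\qquad\tau_m=\frac1{2r_m}.$$
Let $K=\lceil32R\ln(10R)\rceil$, and let $J$ be the least integer with $\eta:=3\cdot8^{-J}\le(10R)^{-4}$.

**Algorithm 1: One attempt at P2.** Any alarm ends the attempt.

1. Query every PoI at $x$. Set $\xi=u_1=\dots=u_M=y$ and probe every PoI at $y$.
2. Repeat $K$ times:
   - Draw $i$ and $j$ independently from $p$.
   - Probe $i$ at $v_i=\tau_i\xi+(1-\tau_i)u_i$.
   - Using the stored slopes, form $g=\sum_mG_m(u_m)+(G_i(v_i)-G_i(u_i))/p_i$.
   - Solve $g+\nabla\omega(\xi^+)+2\gamma R(\xi^+-\xi)=0$ for $\xi^+$.
   - Set $\xi\leftarrow\xi^+$ and $u_j\leftarrow\tau_j\xi^++(1-\tau_j)u_j$. Probe $j$ at the new $u_j$.
3. Probe every PoI at $x^+=\xi$ and put $c=\sum_mc_m$. **Accept** if (3) holds.

### C. Path Planning

When the cost is distance, cut a shortest tour into at most $\lceil W/D\rceil$ arcs of length at most $D$. Treat the sum of the losses on each nonempty arc as a single loss. This leaves $\kappa$ unchanged, and a query to an arc costs at most $2D$ of flight. An approximately shortest tour changes only the constants.

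### D. Framework Design and Analysis

**Algorithm 2: Training without smoothness information.** For $H=\lceil2\lambda\rceil,\,2\lceil2\lambda\rceil,\,4\lceil2\lambda\rceil,\dots$, run the following phase.

1. Set $\theta=\lambda/H$, $\gamma=\nu/(2\theta^2)$, $x=z=0$, and $e_m=\gamma$ for all $m$.
2. Run Algorithm 1 repeatedly. After an alarm at $m$, double $e_m$. After an acceptance, move to $(x^+,z^+)$. Otherwise change nothing.
3. At the $H$-th acceptance, output $x$ and stop. If the $(H+1)$-th alarm comes first, abandon the phase.

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 2 stops almost surely, and its output always satisfies (1). The expected number of queries to PoI $m$ is*
$$O\big(\Lambda^3(\lambda+t_m+h)\big).$$
*If it is given $\ell$ and starts from $e_m=\max\{\gamma,\ell_m\}$, this number is $O(\Lambda^2(\lambda+t_m))$.*

**Corollary 1.** *(The h-index law). Let Assumptions 1 and 2 hold and $\epsilon\le(4M)^{-9}$. For every profile, the optimal expected number of queries is*
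$$\tilde\Theta\Big(M\lambda+\sum_mt_m\Big)$$
*when the profile is known, and*
$$\tilde\Theta\Big(M\lambda+\sum_mt_m+Mh\Big)$$
*when it is known only up to a permutation. Algorithm 2 attains the second bound knowing nothing about the profile. If only an upper bound $\kappa\ge2$ is known, the minimax number is*
$$\tilde\Theta\big(M\lambda+\sqrt M\,T+MT^{2/3}\big).$$

*Proof.* The first two statements combine Theorems 1 and 3. When $h<16$, the term $Mh$ is $O(M\lambda)$. The minimax upper bound follows from (2). For its first two terms, apply Theorem 1(a) to $\ell_m=\kappa\nu/M$. For the third, apply Theorem 2 to the layout with all distances equal to one, where $W=M$. The bound on $\epsilon$ ensures $T\ge23$. ∎

**Corollary 2.** *Under the hypotheses of Theorem 2, suppose also that $\lambda\le\kappa$ and $T\le(W/D)^{3/2}$. Then the minimax flight distance is $\tilde\Theta(WT^{2/3})$.*

*Proof.* The proof of Theorem 3 uses the normalization $\ell_m\ge\nu/M$ only through $\kappa\ge1$, so it applies to the arcs of Section V-C. By (2), the distance is $\tilde O(W\lambda+T\sqrt{WD}+WT^{2/3})$. The two extra hypotheses make the last term dominant. Theorem 2 gives the lower bound. ∎

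## VI. ANALYTICAL EVALUATION

We ran no simulations. Table II compares guarantees.

TABLE II: Number of queries, up to logarithmic factors

| Method | Smoothness input | Given profile | Worst case for given $\kappa$ |
|---|---|---|---|
| Importance sampling [3]–[6] | all $\ell_m$ | $M\lambda+\sum t_m$ | $M\lambda+\sqrt MT$ |
| Uniform sampling [3] | $\max\ell_m$ | $M\lambda+M\max t_m$ | $MT$ |
| Full gradients [14] | $\sum\ell_m$ | $MT$ | $MT$ |
| Algorithm 2 | none | $M\lambda+\sum t_m+Mh$ | $M\lambda+\sqrt MT+MT^{2/3}$ |

Ignorance costs at most logarithmic factors when all PoIs are alike, since then $Mh\le\sum_mt_m$. The same is true when only a bounded number have demand above $\lambda$. It is expensive when the important PoIs are numerous but form a small minority.

For a square grid in the unit square, take $\kappa=\sqrt M$ and $\lambda=\Theta(\ln M)$. An informed UAV using the arcs flies $\tilde O(M^{1/2})$. By Corollary 2, an uninformed one needs $\tilde\Theta(M^{2/3})$.

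## VII. CONCLUSION

For smooth strongly convex training with exact gradients in high dimension, not knowing which PoIs matter costs about $h$ passes over all of them. This can be as many as $\kappa^{1/3}\ln^{2/3}(2/\epsilon)$ passes, and no exploration rule avoids it.

The separation concerns oracle access. It does not apply when the constants can be read from the raw data, as in linear models with visible features. We do not treat gradient noise, finite buffers or nonconvex losses. We also do not determine the exact logarithmic factors, or the flight distance outside the range of Corollary 2.

## APPENDIX

### A. A Chain with Hidden Owners

The notation of this construction is local to Appendices A–C. Fix $\alpha>0$ and an integer $n\ge1$ with
$$n\ln(1+\alpha^{-1/2})\le\lambda/8 .\tag{5}$$
In particular, (5) holds if $n\le\lambda\sqrt\alpha/8$.

Let $o_1,\dots,o_{2n-1}$ be random PoIs, called *owners*, and let $k_m$ count the indices $i$ with $o_i=m$. Independently, draw a uniformly random orthonormal family $v_0,\dots,v_{2n-1}$ in $\mathbb R^d$. Write $w_i=\langle v_i,w\rangle$.

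Let $\phi(t)=t^2/2$ for $|t|\le1$ and $\phi(t)=|t|-1/2$ otherwise. Put $\phi_\delta(t)=\phi((|t|-\delta)_+)$ and
$$\chi_m(w)=\alpha\nu\sum_{i:\,o_i=m}\phi_\delta(w_{i-1}-w_i).$$
The term with index $i$ is *link* $i$. The function $\chi_m$ is convex and $\alpha\nu\min\{2k_m,4\}$-smooth. With $G=4n\alpha\nu$, it is $G$-Lipschitz and satisfies $0\le\chi_m(w)\le G\|w\|$.

To make distant queries useless, take $b\ge2$ and $\zeta(w)=G(\|w\|^2/b-b)$. Define $\psi$ by $\psi(0)=0$ and $\psi'(t)=\min\{1,t_+/(Gb)\}$. The losses are
$$f_m=\chi_m+\psi(\zeta-\chi_m)-\nu w_0/M .$$
They are convex, because $(s,t)\mapsto s+\psi(t-s)$ is convex and nondecreasing in both arguments.

For $\|w\|\le b$, the $\psi$ term vanishes. For $\|w\|\ge2b$, we have $\zeta-\chi_m\ge Gb$, so $f_m=\zeta-Gb/2-\nu w_0/M$ does not depend on the links. On the ball of radius $2b$, we have $\|\nabla\zeta-\nabla\chi_m\|\le5G$. The gradient of $f_m$ is $(1-\psi')\nabla\chi_m+\psi'\nabla\zeta$ plus a constant, so its Lipschitz constant is at most
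$$\alpha\nu\min\{2k_m,4\}+2G/b+25G/b\ \le\ \alpha\nu\min\{2k_m,4\}+\nu/(2M),\tag{6}$$
where we fix $b$ large enough for the inequality to hold. The last term can be made smaller still by increasing $b$.

The **ideal game** keeps a counter $i$, initially $0$. On a query to $m$, it first increments $i$ once if $i<2n-1$ and $m=o_{i+1}$. It then answers with all links beyond the counter deleted from $\chi_m$. *Stage $i$* consists of the queries issued while the counter equals $i-1$.

**Lemma 1.** *(Every link must be found).* For each finite $Q$ there are $\delta>0$ and $d$ with the following property. Suppose an algorithm makes at most $Q$ expected queries on this random instance and achieves (1) with probability at least $7/8$. Then, with probability at least $13/16$, its run coincides with the ideal game and stages $1,\dots,n$ are completed.

*Proof.* We first locate the minimizer. We have
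$$F(w)\ge F_\delta(w):=\frac\nu2\|w\|^2-\nu w_0+\alpha\nu\sum_{i=1}^{2n-1}\phi_\delta(w_{i-1}-w_i),$$
with equality for $\|w\|\le b$. The minimizer of $F_\delta$ has norm at most $2$, so it is $w^*$. The gap $\Delta=F(0)-F^*$ is deterministic and at most $\nu/2$.

Define $q\in(0,1)$ by $\alpha(1-q)^2=q$. Then $q^{-1/2}\le1+\alpha^{-1/2}$, and (5) gives $q^{2n}\ge e^{-\lambda/2}>4\epsilon$.

Let $\bar w$ minimize the quadratic obtained by replacing $\phi_\delta(t)$ with $t^2/2$. Its stationarity equations give $\bar w_i=\sigma_i\bar w_{i-1}$, where
$$\sigma_{2n}=1,\qquad\sigma_i=\frac{\alpha}{1+2\alpha-\alpha\sigma_{i+1}},\qquad\bar w_0=\frac1{1+\alpha(1-\sigma_1)}.$$
The recursion is increasing, fixes $q$, and maps $[q,1]$ into itself. Hence every $\sigma_i$ lies in $[q,1]$. Consecutive coordinates differ by less than one, so $\bar w$ also minimizes $F_0$, with value $-\nu\bar w_0/2$. Pairing the stationarity equations with $\bar w$ gives
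$$\bar w_0=\|\bar w\|^2+\alpha\sum_i(\bar w_{i-1}-\bar w_i)^2\le(1+q)\|\bar w\|^2\le2\|\bar w\|^2 .$$
The coordinates are nonincreasing, so
$$\sum_{i\ge n}\bar w_i^2\ge q^{2n}\sum_{i<n}\bar w_i^2\ge\frac{q^{2n}}2\|\bar w\|^2>\epsilon\bar w_0 .$$

As $\delta\to0$, $F_\delta\to F_0$ uniformly. By strong convexity, $w^*\to\bar w$ and $\Delta\to\nu\bar w_0/2$. We may therefore fix $\delta$, independently of $d$, so that
$$\frac\nu2\sum_{i\ge n}(w_i^*-\delta/2)_+^2>\epsilon\Delta .$$
Strong convexity now shows that any output satisfying (1) has $\|\hat w\|\le3\le2b$ and $|\hat w_r|>\delta/2$ for some $r\ge n$.

In the ideal game, call a query or output $w$ *lucky* if it is issued at counter $i$, has norm at most $2b$, and has $|w_r|>\delta/2$ for some $r>i$. Condition on the algorithm's coins, the owners and $v_0,\dots,v_i$. These determine whether the $a$-th point is issued at counter $i$, and if so they determine the point. Each $v_r$ with $r>i$ is then uniform on the unit sphere of a subspace of dimension at least $d-2n$. By the spherical cap bound, the probability that one of the first $32Q+1$ points is lucky is at most
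$$2(32Q+1)(2n)^2\exp\big(-(d-2n)\delta^2/(32b^2)\big).$$
This is at most $1/32$ for large $d$.

Consider a query issued at counter $i$ that is not lucky. Every deleted link of the queried PoI has index at least $i+2$. If $\|w\|\le2b$, such links have zero value and gradient at $w$. If $\|w\|>2b$, no link affects the answer. In both cases the real and ideal answers agree.

By Markov's inequality, the real run exceeds $32Q$ queries with probability at most $1/32$. So, with probability at least $1-\frac18-\frac2{32}=\frac{13}{16}$, the two runs coincide and end with a successful output that is not lucky. The counter must then be at least $n$. ∎

**Lemma 2.** *(Finding a link requires a search).* Call some sequences of PoIs *cheap*, in such a way that prefixes of cheap sequences are cheap. Suppose that for each $i\le n$, given $o_1,\dots,o_{i-1}$, any fixed cheap sequence misses $o_i$ with probability at least $1/4$. Then each stage $i\le n$ is, with probability at least $1/16$, a completed part of the real run that is not cheap.

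*Proof.* In the ideal game, condition on the coins, the frame and $o_1,\dots,o_{i-1}$. This determines whether stage $i$ starts. It also determines the sequence of queries that the stage follows until it meets $o_i$. With probability at least $1/4$, either the stage never starts or no cheap prefix of that sequence contains $o_i$. Intersecting with the event of Lemma 1 leaves probability at least $1/4-3/16$. ∎

### B. Proof of Theorem 1

*(a)* Give each PoI its own block of coordinates. In block $m$, place an independent copy of the construction with a single PoI, accuracy $M\epsilon$, and $\alpha_m=\ell_m/(8\nu)$. Take $b$ large enough that the loss is $\ell_m$-smooth. Rescale each loss by $f_m(w)\mapsto s^2f_m(w/s)$ so that all blocks have the same initial gap. This preserves smoothness and the regularizer. An output satisfying (1) then has relative error at most $M\epsilon$ in every block.

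Let $\lambda'=\ln(2/(M\epsilon))$, so that $\lambda'\ge\max\{\lambda/2,\,8\ln(4M)\}$. Since $\alpha_m\ge1/(8M)$, we have $\ln(1+\alpha_m^{-1/2})\le\ln(4M)$. We may therefore use the positive integer
$$n_m=\Big\lfloor\frac{\lambda'}{8\ln(1+\alpha_m^{-1/2})}\Big\rfloor\ge\frac{\lambda}{32}\max\Big\{\sqrt{\alpha_m},\frac1{\ln(4M)}\Big\}.$$
Apply Lemma 1 to block $m$, regarding the other blocks as coins of the algorithm. Each stage contains a query, so PoI $m$ receives at least $13n_m/16$ expected queries. Summing over $m$ proves (a).

*(b)* Take $\alpha=h^2/(4\lambda^2)$ and $n=\lfloor h/16\rfloor$, which satisfy (5). Assign the entries of $\ell$ to the PoIs by a uniformly random permutation. Let $o_i$ be the PoI that receives the $i$-th largest entry, with ties ordered in advance.

Each owner has one link. Since $2n-1\le h$, its assigned constant is at least $\nu h^2/\lambda^2=4\alpha\nu$. Every assigned constant is also at least $\nu/M$. By (6), the instance has the permuted profile.

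Call a sequence cheap if it contains at most $M/2$ distinct PoIs. For $i\le n$, the owner $o_i$ is conditionally uniform on at least $15M/16$ PoIs, so Lemma 2 applies. The expected number of stages that query more than $M/2$ distinct PoIs is at least $n/16$. Each such stage requires more than $M/2$ queries, and at least $M/4$ loads if only $M/4$ datasets are held when it starts. Since $n\ge h/32$, (b) follows. ∎

### C. Proof of Theorem 2

Root a minimum spanning tree of the PoIs. Let its length be $W_0\ge W/2$ and its longest edge have length $\beta$. Give the root weight $\beta$, and give every other PoI the length of the edge to its parent. The total weight is $W_0+\beta\le2W_0$.

Fix $r\in[0,\beta)$ and delete the tree edges longer than $r$. By minimality of the tree, the remaining components are pairwise more than $r$ apart. Each contains exactly one PoI of weight greater than $r$. A walk that meets $j$ such PoIs therefore has at least $j-1$ legs longer than $r$.

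Integrating over $r\in[0,\beta)$ shows that the weight met by a walk is at most its length plus $\beta$. Hence a walk of length at most $W_0/2$ misses at least a quarter of the total weight. Call such walks cheap, and draw the owners independently in proportion to weight.

Take $n=\lfloor T^{2/3}/8\rfloor\ge T^{2/3}/16$ and $\alpha=\kappa/(8n)$. Then $n\le\lambda\sqrt\alpha/8$, so (5) holds. By (6), the instance has profile $\ell_m=2\alpha\nu k_m+\nu/M$, whose sum is at most $\kappa\nu/2+\nu\le\kappa\nu$. By Lemma 2, the expected distance is at least
$$\frac n{16}\cdot\frac{W_0}2\ge\frac{WT^{2/3}}{1024}.\qquad∎$$

### D. Proof of Theorem 3

The proof uses four lemmas.

**Lemma 3.** *(Accepted steps contract).* Let $\Psi(x,z)=F(x)-F^*+\frac\nu2\|z-w^*\|^2$. If (3) holds, then $\Psi(x^+,z^+)\le(1-\theta)\Psi(x,z)$.

*Proof.* Let $C=c+\frac\nu2\|\cdot\|^2\le F$. The quadratic $c+\omega$ has Hessian $\gamma I$, so
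$$\min(c+\omega)=c(x^+)+\omega(x^+)-\|\nabla c+\nabla\omega(x^+)\|^2/(2\gamma).$$
Since $\gamma/4\le(\gamma-\nu)/2$ and $1/2\le1-\theta$, condition (3) gives
$$F(x^+)\le\min(c+\omega)+(1-\theta)(F(x)-C(x)).$$
Evaluate $c+\omega$ at $(1-\theta)x+\theta z^+=y+\theta(z^+-z)$. Convexity of $C$ and $\gamma\theta^2\le(1-\theta)\nu$ yield
$$F(x^+)\le(1-\theta)F(x)+V(z^+),\qquad V(w):=\theta C(w)+(1-\theta)\frac\nu2\|w-z\|^2 .$$
The quadratic $V$ has Hessian $\nu I$ and minimizer $z^+$. Hence $V(z^+)=V(w^*)-\frac\nu2\|w^*-z^+\|^2$. Using $C(w^*)\le F^*$ completes the proof. ∎

**Lemma 4.** *(Probes are accurate).* A probe of $m$ at $v$ that raises no alarm satisfies
$$\|G_m(v)-\nabla\hat f_m(v)\|\le\eta\,\|\nabla\hat f_m(v)-a_m\|,\tag{7}$$
$$f_m(x)-c_m(x)\ge\frac{4\|G_m(v)-a_m\|^2}{\rho_m},\qquad f_m(v)-c_m(v)\le\frac{f_m(x)-c_m(x)}{16}.\tag{8}$$

*Proof.* Adding (4) for both orders shows that $\nabla f_m$ is $e_m$-Lipschitz on the checked points. With $A=\|g^1-a_m\|$, this gives $\|g^{j+1}-g^j\|\le8^{-j}A$ for $j\le J$.

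The map $g\mapsto g-\nabla f_m(v-(g-a_m)/\rho_m)$ is $1$-strongly monotone and vanishes at $\hat g=\nabla\hat f_m(v)$. Thus $\|g^j-\hat g\|\le\|g^j-g^{j+1}\|$. The case $j=1$ gives $A\le\frac87\|\hat g-a_m\|$. The case $j=J$ gives $\|g^{J+1}-\hat g\|\le2\cdot8^{-J}A$. Together they prove (7).

The first inequality in (8) is (4) for the pair $(x,s^J)$. For the second, every $g^j$ with $j\ge1$ is within $A/7$ of $g^1$, so $\|g^J-a_m\|^2\le2\|g^{J+1}-a_m\|^2$. Since $v=s^0$, convexity gives
$$f_m(v)-c_m(v)\le\langle\nabla f_m(v)-\nabla f_m(s^J),v-s^J\rangle\le e_m\|v-s^J\|^2=\frac{\|g^J-a_m\|^2}{8\rho_m}.$$
The right side is at most $\|G_m(v)-a_m\|^2/(4\rho_m)$, and the first inequality finishes the proof. ∎

Fix an attempt. Let $\hat x$ minimize $\sum_m\hat f_m+\omega$, and define
$$B_m(u)=\hat f_m(u)-\hat f_m(\hat x)-\langle\nabla\hat f_m(\hat x),u-\hat x\rangle,$$
$$\Phi=2R\sum_mB_m(u_m)+\gamma(R+1)\|\xi-\hat x\|^2 .$$

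**Lemma 5.** *(Exact inner steps contract).* From any state, one inner step with $\nabla\hat f_m$ in place of $G_m$ satisfies $\mathbb E\Phi^+\le(1-\frac1{2R})\Phi$.

*Proof.* For every $m$, put
$$v_m=\tau_m\xi+(1-\tau_m)u_m,\qquad u_m^+=\tau_m\xi^++(1-\tau_m)u_m,$$
and $\delta_m=\nabla\hat f_m(v_m)-\nabla\hat f_m(u_m)$. The tangent plane of $B_m$ at $v_m$ is at most $0$ at $\hat x$, and at most $B_m(u_m)-\|\delta_m\|^2/(2\rho_m)$ at $u_m$. Bound $B_m(u_m^+)$ by smoothness at $v_m$ and divide by $\tau_m$. Since $(1-\tau_m)/\tau_m\ge r_m$, we obtain
$$\frac{B_m(u_m^+)-B_m(u_m)}{\tau_m}+B_m(u_m)\le\langle\nabla B_m(v_m),\xi^+-\hat x\rangle+\frac{\gamma r_m}4\|\xi^+-\xi\|^2-\frac{\|\delta_m\|^2}{2\gamma r_m}.\tag{9}$$

Let $\bar g=\mathbb Eg=\sum_m\nabla\hat f_m(v_m)$. The update rule and the optimality of $\hat x$ give
$$\sum_m\nabla B_m(v_m)=\bar g-g-\gamma(\xi^+-\hat x)-2\gamma R(\xi^+-\xi).$$
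The inner products in (9) therefore sum to
$$\langle\bar g-g,\xi^+-\hat x\rangle+\gamma R\|\xi-\hat x\|^2-\gamma(R+1)\|\xi^+-\hat x\|^2-\gamma R\|\xi^+-\xi\|^2 .$$
The first term has expectation
$$\frac{\mathbb E\|g-\bar g\|^2}{\gamma(2R+1)}\le\sum_m\frac{\|\delta_m\|^2}{2\gamma Rp_m}=\sum_m\frac{\|\delta_m\|^2}{2\gamma r_m}.$$
The index $j$ is independent of $\xi^+$, and $2Rp_m=1/\tau_m$. Summing (9) and taking expectations thus gives
$$\mathbb E\Phi^+\le(2R-1)\sum_mB_m(u_m)+\gamma R\|\xi-\hat x\|^2\le\Big(1-\frac1{2R}\Big)\Phi.\qquad∎$$

**Lemma 6.** *(Alarm or acceptance).* For any estimates $e_m\ge\gamma$, an attempt ends in an alarm or an acceptance with probability at least $3/4$.

*Proof.* Consider an auxiliary run in which any probe that would raise an alarm supplies the exact value of $\nabla\hat f_m$ instead. It agrees with the real run until the first alarm, and all its slopes satisfy (7). Put
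$$S=\gamma\|\hat x-y\|^2+\sum_m\|\nabla\hat f_m(\hat x)-a_m\|^2/\rho_m .$$
Since $\sum_m\rho_m\le\gamma R^2$, the initial value of $\Phi$ is at most $3R^3S$.

We compare one auxiliary step with the exact step from the same state and with the same indices. We have $B_m(u_m)\le\Phi/2$ and
$$B_m(v_m)\le B_m(u_m)+\frac{\gamma r_m}4\|\xi-\hat x\|^2\le\Phi/2 .$$
By $\|\nabla B_m\|^2\le2\rho_mB_m$ and (7), each slope of PoI $m$ used in the step has error at most $\eta\sqrt\gamma\,r_m(\sqrt\Phi+\sqrt S)$. So $g$ has error at most $3\eta\sqrt\gamma R(\sqrt\Phi+\sqrt S)$, and $\xi^+$ has error at most $\frac32\eta(\sqrt\Phi+\sqrt S)/\sqrt\gamma$.

The function $\sqrt{B_m}$ is $\sqrt{\rho_m/2}$-Lipschitz. Shifting $\xi^+$ by a vector $e$ and $u_j^+$ by $\tau_je$ therefore changes $\sqrt{\Phi^+}$ by at most
$$\sqrt{\gamma R/4+\gamma(R+1)}\,\|e\|\le\tfrac32\sqrt{\gamma R}\,\|e\| .$$

Let $N_k=(\mathbb E\Phi)^{1/2}$ after $k$ steps. Lemma 5 and Minkowski's inequality give
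$$N_{k+1}\le\Big(1-\frac1{4R}\Big)N_k+3\eta\sqrt R\,(N_k+\sqrt S)\le\Big(1-\frac1{8R}\Big)N_k+3\eta\sqrt{RS}.$$
By the choice of $K$ and $\eta$,
$$N_K\le\big(\sqrt3\,e^{-K/(8R)}+24\eta\big)R^{3/2}\sqrt S\le\frac{\sqrt S}{200R^2}.$$
By Markov's inequality, with probability at least $3/4$,
$$\sqrt\gamma\,\|x^+-\hat x\|\le\sqrt S/(100R^2).\tag{10}$$

Suppose that (10) holds and no alarm occurs. It remains to show that the attempt accepts. By (7),
$$\sum_m\|\nabla c_m-\nabla\hat f_m(\hat x)\|\le2\gamma R^2\|x^+-\hat x\|+\eta R\sqrt{\gamma S}\le0.03\sqrt{\gamma S}.$$
Optimality of $\hat x$ then gives $\|\nabla c+\nabla\omega(x^+)\|\le0.04\sqrt{\gamma S}$. Since $\rho_m\ge\gamma$, the triangle inequality also gives
$$S^+:=\gamma\|x^+-y\|^2+\sum_m\|\nabla c_m-a_m\|^2/\rho_m\ge0.96^2S .$$
By (8), the right side of (3) minus $f(x^+)-c(x^+)$ is at least
$$\frac\gamma4\|x^+-y\|^2+\frac7{16}\big(f(x)-c(x)\big)\ge\frac{S^+}4\ge0.2\,S .$$
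The remaining term on the left of (3) is at most $0.0008\,S$, so (3) holds. ∎

We now prove Theorem 3.

*Correctness.* By strong convexity, each phase starts with $\Psi\le2(F(0)-F^*)$. By Lemma 3, $H$ acceptances multiply $\Psi$ by at most $(1-\lambda/H)^H\le\epsilon/2$. This gives (1).

*Number of phases.* In a phase, $\ell_m/\gamma=2t_m^2/H^2$, and this ratio is at most $\kappa/2$. An alarm at $m$ requires $\ell_m>e_m\ge\gamma$ and doubles $e_m$. Hence only PoIs with $t_m>H/\sqrt2$ raise alarms, each at most $\log_2\kappa$ times.

If $H\ge2(h+1)$, there are at most $h$ such PoIs, by the definition of $h$. So no phase with $H\ge2(h+1)\log_2(2\kappa)$ is abandoned. Since $h\le\lambda\sqrt\kappa$, there are $O(\Lambda)$ phases, and their values of $H$ sum to $O(\lambda+(h+1)\Lambda)$.

*Cost of a phase.* A phase has at most $2H$ alarms and acceptances together. By Lemma 6, it makes at most $8H/3$ attempts in expectation. Throughout, $e_m\le\max\{\gamma,2\ell_m\}$. Thus
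$$r_m=O(1+t_m/H),\qquad R=O(M\sqrt\kappa),\qquad J=O(\Lambda).$$
Conditionally on the past, an attempt makes $O((1+Kp_m)J)=O(r_m\Lambda^2)$ expected queries to $m$. A phase therefore makes $O(\Lambda^2(H+t_m))$ expected queries to $m$. Summing over the phases gives $O(\Lambda^3(\lambda+t_m+h))$.

With the informed initialization, no alarm occurs. The first phase then finishes, with $O(\Lambda^2(\lambda+t_m))$ expected queries to $m$. ∎
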